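\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Crit}{Crit}

\title{Between AdaGrad and RMSProp: \\ Long Memory Converges to First-Order Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the memory kernel of a norm-adaptive gradient method decides which minimizers it finds. AdaGrad never forgets; it converges, but it can stop next to any minimizer. RMSProp forgets exponentially fast and does not converge at a fixed learning rate. We prove that slowly fading kernels both converge and select. For a Morse--Bott objective, any initial point, any fixed learning rate above the scale set by the constant $\epsilon$, and an arbitrarily small summable perturbation, almost every bounded trajectory has three properties. The gradient tends to zero, every accumulation point is a stationary point of the largest Hessian eigenvalue on the manifold of minimizers, and the step size converges exactly to the edge of stability. For the kernel $(j+1)^{-\gamma}$, this holds without any eigengap when $0<\gamma<1/3$. When the largest eigenvalue is simple and has nondegenerate critical points, it holds for all $0<\gamma<1$, and it fails in general for $\gamma=0$ and for $\gamma>1$. We also obtain the exact asymptotics of the mean squared gradient.
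\end{abstract}

\section{Introduction}

Training an overparameterized model amounts to solving
\[
\min_{\theta\in\R^n} f(\theta)
\]
for a nonconvex function whose minimizers form a manifold $\M$. An optimizer therefore has to reach $\M$, and it also chooses a point on it. A standard way to describe that choice is the \emph{sharpness}
\[
S(z):=\lambda_{\max}\bigl(\nabla^2 f(z)\bigr),\qquad z\in\M .
\]

AdaGrad \cite{duchi} and RMSProp \cite{hinton} divide the gradient by the square root of a weighted sum of past squared gradients. Heredia \cite{heredia} placed their norm versions in a single family of integro-differential equations,
\begin{equation}\label{eq:ide}
\dot\theta(t)=-\frac{\nabla f(\theta(t))}{\sqrt{v(t+\alpha)}+\epsilon},\qquad
v(t)=\int_0^t K_\nu(t-\tau)\|\nabla f(\theta(\tau))\|^2\,d\tau ,
\end{equation}
where $K_\nu(t)=\int e^{-\lambda t}\,d\nu(\lambda)$ and $\nu$ is a finite positive measure on $[0,\infty)$. The two classical methods are the Dirac measures. This raises the question of what the other measures do, and whether any of them does something that neither classical method can.

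Equation~\eqref{eq:ide} gives no sign of such a difference. Its orbits are those of the gradient flow, so the kernel changes only the speed along them. We prove that the discrete algorithm behaves very differently, as summarized in Table~\ref{tab:regimes}.

\begin{table}[h]
\centering
\begin{tabular}{@{}llcc@{}}
\toprule
\textbf{Memory} & \textbf{Examples} & \textbf{Gradient tends to zero} & \textbf{Limits are stationary for $S$}\\
\midrule
Permanent & AdaGrad ($\gamma=0$) & yes & not in general\\
Long & $0<\gamma<1$ & yes & yes\\
Short & RMSProp, $\gamma>1$ & no & --\\
\bottomrule
\end{tabular}
\caption{The three regimes at a fixed learning rate, illustrated by $K_j=(j+1)^{-\gamma}$. The hypotheses are given in Theorems~\ref{thm:general} to~\ref{thm:classical}.}
\label{tab:regimes}
\end{table}

The mechanism is as follows. Because the memory fades, the step size grows until the iterates oscillate across $\M$. Because the memory has infinite mass, oscillations of vanishing amplitude suffice to hold the step size at this threshold. Their squared amplitudes are nevertheless not summable, so they keep pushing the iterates along $\M$ until the sharpness is stationary. The difficulty is to show that every trajectory settles into this regime, with no small parameter available and after a transient that may contain arbitrarily many large spikes.

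We make three contributions:
\begin{itemize}
\item We prove that long memory gives last-iterate convergence to the stationary set of the sharpness, from an arbitrary initial point and with an untuned learning rate. The step size converges to $2/S$. Theorem~\ref{thm:general} allows any multiplicity of the top eigenvalue. Theorem~\ref{thm:simple} covers almost the whole range of fading, nonsummable kernels when the sharpness is regular.
\item We compute the decay of the mean squared gradient for power-law kernels, including the constant (Corollary~\ref{cor:rate}).
\item We show that fading and nonsummability are both necessary (Theorem~\ref{thm:classical}).
\end{itemize}

The remaining sections have the following content:
\begin{enumerate}[label=\textbf{Sec. \arabic*.},leftmargin=*,align=left]
\setcounter{enumi}{1}
\item \textbf{Optimization Algorithms.} We define the discrete method attached to a kernel.
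\item \textbf{A Nonlocal Model for the Step Size.} We derive a nonlocal inequality for the stability threshold.
\item \textbf{Theoretical Framework.} We state and prove the theorems.
\item \textbf{Examples.} We verify all hypotheses, including boundedness, for two model problems.
\end{enumerate}

\subsection{Notation}
\begin{itemize}
\item \textbf{Norms:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $B_R$ is the closed ball of radius $R$ about the origin. We write $a_+=\max\{a,0\}$.
\item \textbf{Tensors:} For a symmetric $3$-tensor $T$ and a matrix $W$, the vector $T[W]$ has components $\sum_{i,j}T_{ijl}W_{ij}$, and $T[x,x]:=T[xx^\top]$. The pseudoinverse of $H$ is $H^\dagger$.
\item \textbf{Sequences:} $(K*u)_k:=\sum_{j=0}^kK_{k-j}u_j$ and $\K_N:=\sum_{j<N}K_j$.
\item \textbf{Constants:} $c,C>0$ may change from line to line. They depend on $f$, on the parameters of the algorithm and on a ball containing the trajectory, but not on the iteration. We write $a\asymp b$ for $cb\le a\le Cb$.
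\end{itemize}

\subsection{Related Work}

\paragraph{Memory in Adaptive Methods:}
AdaGrad-Norm converges without tuning of its learning rate \cite{ward}. RMSProp converges on $L$-smooth strongly convex functions when $\alpha<2\epsilon/L$ \cite{dimitrieski}. Above this threshold the minimizer of a quadratic is unstable, and periodic and chaotic motions appear \cite{loh}. Longer memory was proposed in \cite{reddi} as a remedy for the nonconvergence of Adam, and polynomial weights were studied in \cite{zou,orvieto}. Those works concern convergence rather than the choice of minimizer. The family of convolution kernels used here is taken from \cite{heredia}.

\paragraph{Edge of Stability:}
Gradient descent often runs with a sharpness close to $2$ divided by the step size \cite{cohen21}. The resulting oscillations reduce the sharpness, as described by self-stabilization \cite{damian} and by the central flow model \cite{cohen25,berthier}. Arora, Li and Panigrahi \cite{arora} proved that slightly perturbed normalized gradient descent tracks a sharpness-reducing flow. Their result concerns a finite time interval as the learning rate tends to zero, and it assumes an eigengap. Lyu, Li and Arora \cite{lyu} proved a result of the same kind that covers a scalar variant of RMSProp. They point out the restriction to small learning rates and to a neighborhood of the manifold. Local analyses of constant-step gradient descent are given in \cite{macdonald,gan}.

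\paragraph{Convergence to Flat Minima:}
The closest convergence theorems are those of Josz \cite{josz} and of Caporali, Altschuler and Hanin \cite{caporali}. The first treats normalized gradient descent with prescribed diminishing steps and assumes that a suitable Lyapunov function exists. The second introduces a damped Polyak step size and proves local convergence to a local minimizer of the sharpness. Our conclusion is stationarity rather than local minimality. On the other hand, it is global, the method uses neither a schedule nor the optimal value, and the Lyapunov function is constructed for every Morse--Bott objective.

\paragraph{Borrowed Techniques:}
The map $p$ below is a second-order version of the gradient-flow projection used in \cite{liwang,arora}. The function $Z$ is modeled on the use of the Moreau envelope in \cite{davis}. Lemma~\ref{lem:instability} adapts the coupling argument of \cite{jin}. The convexity inequality for nonlocal operators in the proof of Theorem~\ref{thm:general} is standard for Volterra equations; see \cite{zacher}.

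\medskip
To our knowledge, no earlier result gives convergence to the stationary set of the sharpness for a general class of objectives, from arbitrary initial points and at a fixed, untuned learning rate.

\section{Optimization Algorithms}

\subsection{Fundamentals of Memory Kernels}

\begin{definition}
A \emph{memory kernel} is a positive, nonincreasing sequence $(K_j)_{j\ge0}$ such that $K_j^2\le K_{j-1}K_{j+1}$ for $j\ge1$.
\end{definition}

By the Cauchy--Schwarz inequality, every nonzero measure $\nu$ in \eqref{eq:ide} gives a memory kernel $K_j=\alpha K_\nu(\alpha j)$. AdaGrad has $K_j=1$, and RMSProp has $K_j=(1-\beta)\beta^j$. A measure with a Gamma density gives the power law $K_j=(j+1)^{-\gamma}$.

\paragraph{Mathematical Formulation:}
Fix $\alpha>0$ and $\epsilon>0$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $B_1$, and let
\[
\sigma_k=\sigma\,(k+1)^{-\zeta},\qquad 0<\sigma\le1,\quad \zeta\ge2 .
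\]

\begin{algorithm}[h]
\caption{Adaptive Gradient Descent with Memory Kernel $K$}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta_0\in\R^n$.
\For{$k=0,1,2,\dots$}
\State Gradient: $g_k\gets\nabla f(\theta_k)$
\State Memory: $v_k\gets\sum_{j=0}^kK_{k-j}\|g_j\|^2$
\State Step size: $\eta_k\gets\alpha/(\sqrt{v_k}+\epsilon)$
\State Parameters: $\theta_{k+1}\gets\theta_k-\eta_kg_k+\sigma_k\xi_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Some perturbation is needed for a statement about every initial point, since otherwise all critical points are fixed. Its total length is at most $2\sigma$, and $\sigma$ may be as small as desired. It is not the cause of the selection: with the same perturbation, AdaGrad can stop next to any minimizer (Theorem~\ref{thm:classical}).

\section{A Nonlocal Model for the Step Size}

Let $f$ be smooth. The event that the trajectory is bounded is a countable union of the events
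\[
\Omega_R:=\{\theta_k\in B_R\text{ for all }k\},
\]
so we fix $R$ and work on $\Omega_R$. Define
\[
q_k:=\|g_k\|^2,\qquad b_k:=q_k+|v_k-v_{k-1}|,\qquad
s_k:=\frac2{\eta_k}=\psi(v_k),\quad \psi(v):=\frac2\alpha(\sqrt v+\epsilon).
\]
For $k<0$ we set $q_k=v_k=0$ and $s_k=\psi(0)$. The number $s_k$ is the largest curvature that step $k$ can tolerate. Since $K$ is nonincreasing,
\begin{equation}\label{eq:vgrowth}
v_k\le v_j+K_0\sum_{j<i\le k}q_i\qquad(j<k).
\end{equation}
For any sequence $u\ge0$, summing $K*u$ over $2N$ consecutive indices gives
\begin{equation}\label{eq:window}
\sum_{a\le j<a+N}u_j\le\frac{2N}{\K_N}\,\max_{k<a+2N}(K*u)_k .
\end{equation}

\begin{proposition}[\textbf{Bounded Memory}]\label{prop:bounded}
On $\Omega_R$ we have $v_k\le C$ and $(K*b)_k\le C$. In particular, $c\le\eta_k\le\alpha/\epsilon$, and the sum of $b_j$ over any $N$ consecutive indices is at most $CN/\K_N$.
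\end{proposition}

\begin{proof}
Let $L>0$ bound $\|\nabla^2f\|$ on $B_{R+1}$. If $v_i>\alpha^2L^2$, then $\eta_i<1/L$, and hence
\begin{equation}\label{eq:descent}
f(\theta_{i+1})\le f(\theta_i)-\tfrac12\eta_iq_i+C\sigma_i .
\end{equation}
Suppose $v_k>\alpha^2L^2$. Let $j<k$ be the last index with $v_j\le\alpha^2L^2$, and put $Q=\sum_{j<i\le k}q_i$. By \eqref{eq:vgrowth} and \eqref{eq:descent},
\begin{equation}\label{eq:excursion}
\frac{\alpha Q}{2\bigl(\sqrt{\alpha^2L^2+K_0Q}+\epsilon\bigr)}\le f(\theta_{j+1})-f(\theta_{k+1})+C\sigma .
\end{equation}
Thus $Q\le C$, and $v_k\le C$. Next,
$|v_k-v_{k-1}|\le K_0q_k+\sum_{i\ge1}(K_{i-1}-K_i)q_{k-i}$.
So $b\le h*q$ for a summable sequence $h\ge0$, and $K*b\le h*v\le C$. The last claim is \eqref{eq:window}.
\end{proof}

\begin{proposition}[\textbf{Nonlocal Dynamics of the Threshold}]\label{prop:renewal}
Assume $\K_N\to\infty$. There is a probability distribution $(F_i)_{i\ge1}$, with tails $r_i:=\sum_{j>i}F_j$, that has the following properties.
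\begin{enumerate}[label=(\alph*)]
\item The random walk from $0$ with step distribution $F$ visits $i\ge0$ with probability $K_i/K_0$.
\item $r_{N-1}\le K_0/\K_N$ and $\sum_{i<N}r_i\le2K_0N/\K_N$.
\item Let $\Lop u_k:=\sum_{i\ge1}F_i(u_k-u_{k-i})$. On $\Omega_R$, for all $k\in\mathbb Z$,
\begin{equation}\label{eq:super}
\Lop s_k\ge c\,q_k .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Define $F$ by $K_0/\sum_jK_jt^j=1-\sum_{i\ge1}F_it^i$. Kaluza's theorem \cite{kaluza} states that $F_i\ge0$ whenever $K$ is positive and log-convex. Letting $t\uparrow1$ gives $\sum_iF_i=1$, and (a) follows by expanding $(1-\sum_iF_it^i)^{-1}$ as a geometric series. The generating functions also give $(K*r)_k=K_0$ for all $k$. Then (b) follows from the monotonicity of $r$ and from \eqref{eq:window}.

Finally, $v=K*q$ is equivalent to $v_k=K_0q_k+\sum_iF_iv_{k-i}$. The function $\psi$ is concave, and $\psi'\ge c$ on the bounded range of $v$. Jensen's inequality gives $s_k\ge cq_k+\sum_iF_is_{k-i}$.
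\end{proof}

For a power-law kernel, $\Lop$ is a discrete fractional derivative of order $1-\gamma$. Inequality~\eqref{eq:super} says that the threshold never falls below a weighted average of its past values. It holds during spikes as well as between them.

\section{Theoretical Framework for the Discrete Dynamics}

We first prove three lemmas that are common to all cases. We then treat long memory without an eigengap, long memory with an eigengap, and the two classical regimes.

\subsection{General Assumptions}

The next two assumptions are in force throughout this section.

\begin{assumption}[Morse--Bott objective]\label{ass:mb}
The function $f\in C^\infty(\R^n)$ is nonconstant. Near each of its points, the critical set $\Crit(f)$ is a smooth submanifold whose tangent spaces are the kernels of $\nabla^2f$.
\end{assumption}

We denote by $\M$ the set of local minimizers. It is a union of components of $\Crit(f)$, and $S>0$ on it. At all other critical points the Hessian has a negative eigenvalue.

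\begin{assumption}[Small $\epsilon$]\label{ass:eps}
$S(z)>2\epsilon/\alpha$ for all $z\in\M$.
\end{assumption}

This only says that the cap $\alpha/\epsilon$ on the step size does not by itself stabilize a minimizer. No upper bound is placed on $\alpha$.

\begin{definition}\label{def:flat}
A point $z\in\M$ is \emph{first-order flat} if $S(z')\ge S(z)-C\|z'-z\|^2$ for some $C$ and all $z'\in\M$ near $z$. A trajectory has \emph{property (F)} if there is a number $S_\infty>0$ such that:
\begin{enumerate}[label=(F\arabic*)]
\item $\dist(\theta_k,\M)\to0$ and $g_k\to0$;
\item every accumulation point $z$ of $(\theta_k)$ is first-order flat, and $S(z)=S_\infty$;
\item $\eta_k\to2/S_\infty$.
\end{enumerate}
\end{definition}

Where $S$ is smooth, first-order flatness means that its gradient $\nabla_\M S$ along $\M$ vanishes. In general it implies that no tangent direction decreases $S$ to first order.

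\paragraph{Local Coordinates:}
A point $\theta\in B_{R+1}$ with a small gradient is close to $\Crit(f)$. We write it as $\theta=\pi+x$, where $\pi=\pi(\theta)$ is the nearest critical point. The map $\pi(\cdot)$ is smooth there, and $\|\nabla f(\theta)\|\asymp\|x\|$. Let $H=\nabla^2f(\pi)$ and $T=\nabla^3f(\pi)$, and let $P$ be the orthogonal projector onto $\ker H$. For $0<\eta\le\alpha/\epsilon$, put $A=I-\eta H$ and $\theta^+=\theta-\eta\nabla f(\theta)=\pi^++x^+$. Then
\[
\theta^+=\pi+Ax-\tfrac\eta2T[x,x]+O(\|x\|^3).
\]
The vector $Ax$ is normal at $\pi$. So $\pi+Ax$ projects to $\pi$, and the derivative of the projection there is $P+O(\|x\|)$. Hence
\begin{equation}\label{eq:expansion}
\pi^+=\pi-\tfrac\eta2PT[x,x]+O(\|x\|^3),\qquad x^+=Ax+O(\|x\|^2).
\end{equation}
In particular, when $q_k$ and $\sigma_k$ are small,
\begin{equation}\label{eq:drift}
\|\pi_{k+1}-\pi_k\|\le C(q_k+\sigma_k).
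\end{equation}

Let $\mathcal T=\{\theta\in B_{R+1}:\dist(\theta,\M)\le\tau\}$ with $\tau>0$ small, and let $\M_R=\M\cap B_{R+2}$. For $\theta\in\mathcal T$ and $z\in\M_R$, define the smooth functions
\begin{gather*}
\Sigma:=\int_0^\infty e^{-tH}xx^\top e^{-tH}\,dt,\qquad p(\theta):=\pi-\tfrac12PT[\Sigma],\\
E(\theta):=\tfrac12\|x\|^2+\tfrac12T[x,x,H^\dagger x],\qquad
D(\theta,z):=\|p(\theta)-z\|^2+E(\theta).
\end{gather*}
For small $\tau$ we have $E\asymp\|x\|^2$ and $D\asymp\|\pi-z\|^2+\|x\|^2$. Thus $D$ is a modified squared distance, and it does not depend on the step size.

\begin{lemma}[One-step inequality]\label{lem:onestep}
Let $\eta$ range over a compact subinterval of $(0,\alpha/\epsilon]$. There are $\tau_1\in(0,\tau)$ and $C_0$ with the following property. If $\theta\in B_R$, $\dist(\theta,\M)\le\tau_1$ and $z\in\M_R$, then $\theta^+\in\mathcal T$ and
\begin{equation}\label{eq:onestep}
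D(\theta^+,z)-D(\theta,z)\le\kappa\Bigl[S(z)+C_0D(\theta,z)-\frac2\eta\Bigr]
\end{equation}
for some number $\kappa\asymp\|\nabla f(\theta)\|^2$.
\end{lemma}

\begin{proof}
Put $s=2/\eta$, $d=\|\pi-z\|$, $H_z=\nabla^2f(z)$ and $W=H\Sigma H\succeq0$. From the definition of $\Sigma$, for every polynomial $\phi$,
\begin{equation}\label{eq:trace}
H\Sigma+\Sigma H=xx^\top,\qquad \tr\bigl(\phi(H)W\bigr)=\tfrac12\langle\phi(H)Hx,x\rangle .
\end{equation}
In particular, $\tr W\asymp\|x\|^2$.

\medskip\noindent\textbf{(a) Tangential part.}
Replacing $x$ by $Ax$ replaces $\Sigma$ by $A\Sigma A=\Sigma-\eta xx^\top+\eta^2W$. Together with \eqref{eq:expansion}, this gives
\[
p(\theta^+)-p(\theta)=-\tfrac{\eta^2}2PT[W]+O(\|x\|^3).
\]
Moreover, $p(\theta)-\pi=O(\|x\|^2)$ and $(I-P)(z-\pi)=O(d^2)$. Taylor's formula gives $\langle T[W],z-\pi\rangle=\tr(W(H_z-H))+O(\|x\|^2d^2)$. Therefore
\begin{equation}\label{eq:tangential}
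\|p(\theta^+)-z\|^2-\|p(\theta)-z\|^2=\eta^2\tr\bigl(W(H_z-H)\bigr)+O\bigl(\|x\|^2(d^2+\|x\|^2)\bigr).
\end{equation}

\medskip\noindent\textbf{(b) Normal part.}
Since $\|x^+\|\le\|\theta^+-\pi\|$, we have
\[
E(\theta^+)-E(\theta)\le\tfrac12\bigl(\|Ax\|^2-\|x\|^2\bigr)+\mathcal C+C\|x\|^4,
\]
where
\[
\mathcal C=-\tfrac\eta2T[x,x,Ax]+\tfrac12T[Ax,Ax,H^\dagger Ax]-\tfrac12T[x,x,H^\dagger x].
\]
By \eqref{eq:trace}, the quadratic term equals $\eta^2\tr(W(H-sI))$. Put $e=x+Ax=\eta(sI-H)x$, so that $Ax=-x+e$ and $H^\dagger e=2H^\dagger x-\eta x$. Then
\[
\mathcal C=\tfrac\eta2T[x,x,x]-T[x,x,H^\dagger x]+O(\|x\|^2\|e\|)=O(\|x\|^2\|e\|).
\]

\medskip\noindent\textbf{(c) Absorbing the cubic term.}
Let $\Theta=\tr\bigl(W(S(z)I-H_z)\bigr)\ge0$. When we add (a) and (b), the terms $\tr(WH)$ cancel, and we obtain
\[
D(\theta^+,z)-D(\theta,z)\le\eta^2(S(z)-s)\tr W-\eta^2\Theta+C\|x\|^2\bigl(\|e\|+d^2+\|x\|^2\bigr).
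\]
By \eqref{eq:trace}, $\|e\|\le C\|(sI-H)W^{1/2}\|_F$. Split
\[
sI-H=(s-S(z))I+(S(z)I-H_z)+(H_z-H),
\]
and use $(S(z)I-H_z)^2\preceq C(S(z)I-H_z)$. This gives
\[
\|e\|\le C\bigl(\|x\|\,|S(z)-s|+\sqrt\Theta+\|x\|d\bigr).
\]
Since $C\|x\|^2\sqrt\Theta\le\eta^2\Theta+C'\|x\|^4$, we arrive at
\[
D(\theta^+,z)-D(\theta,z)\le\kappa\,(S(z)-s)+C\|x\|^2D(\theta,z),
\]
with $\kappa=\eta^2\tr W+C\|x\|^3\operatorname{sign}(S(z)-s)$. For small $\tau_1$ we have $\kappa\asymp\|x\|^2$, which proves \eqref{eq:onestep}.
\end{proof}

In words, a gradient step moves closer to every nearby minimizer that is stable for that step, up to the margin $C_0D$. The proof uses neither an eigengap nor any alignment of $x$ with an eigenvector.

Write $E_k=E(\theta_k)$ and $S_k=S(\pi_k)$. Take $z=\pi$ in \eqref{eq:onestep}, and note that $E(\theta^+)\le D(\theta^+,\pi)$ and $D(\theta,\pi)=E(\theta)+O(\|x\|^4)$. For large $k$ with $\theta_k$ close to $\M$, we get
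\begin{equation}\label{eq:E}
E_{k+1}-E_k\le\kappa_k(S_k-s_k+Cq_k)+C\sigma_k,\qquad\kappa_k\asymp q_k .
\end{equation}

We now measure the instability of step $k$ by
\[
\delta_k:=\|I-\eta_k\nabla^2f(\theta_k)\|-1,\qquad\omega_k:=(\delta_k)_++\|g_k\| .
\]
Since $\eta_k\ge c$, we have $\delta_k\ge c$ near the critical points outside $\M$. Also, $\lambda_{\max}(\nabla^2f(\theta_k))\le s_k(1+\delta_k/2)$. Consequently,
\begin{equation}\label{eq:stable}
\omega_k\le c\quad\Longrightarrow\quad\theta_k\in\mathcal T,\qquad\|x_k\|\le C\omega_k,\qquad S_k\le s_k+C\omega_k .
\end{equation}
The following lemma is the only place where randomness is used.

\begin{lemma}[Instability feeds the memory]\label{lem:instability}
There are constants $c_*,C_*>0$ such that, almost surely on $\Omega_R$, the following holds for all large $k$. If $\delta_k\ge k^{-1/2}$ and $\|g_k\|\le c_*\delta_k$, then
\[
\sum_{j=k}^{k+\ell_k}b_j\ge c_*\delta_k,\qquad\text{where }\ \ell_k:=\lceil C_*\delta_k^{-1}\log k\rceil .
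\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $\ell=\ell_k$, and note that $\delta\le C$. By Assumption~\ref{ass:eps}, $\|I-(\alpha/\epsilon)\nabla^2f\|>1$ at every critical point. By compactness, there is $c_0>0$ such that, for $\theta_k\in B_R$,
\begin{equation}\label{eq:dichotomy}
\|g_k\|\le c_0\quad\Longrightarrow\quad\sqrt{v_k}\ge c_0\ \text{ or }\ \delta\ge c_0 .
\end{equation}
We choose small constants $c_1$, $c_2$, $c_*$, in this order. Say that the trajectory \emph{lingers} at $k$ if $\theta_k\in B_R$, $\delta\ge k^{-1/2}$ and
\[
\|\theta_j-\theta_k\|+\|g_j\|+|\eta_j-\eta_k|\le c_1\delta\qquad(k\le j\le k+\ell).
\]

\medskip\noindent\textbf{(a) Lingering occurs only finitely often.}
Fix all $\xi_j$ with $j\ne k$. Let $A_k=I-\eta_k\nabla^2f(\theta_k)$, and let $u$ be an eigenvector of $A_k$ whose eigenvalue has modulus $1+\delta$. Consider two values $\xi_k,\xi_k'$ that differ by a multiple of $u$ and both lead to lingering. Put $d_j=\theta_j-\theta_j'$. We claim that
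\begin{equation}\label{eq:etadiff}
|\eta_j-\eta_j'|\le C\,\Bigl|\sqrt{v_j}-\sqrt{v_j'}\Bigr|\le C\delta\sum_{k<i\le j}\|d_i\|\qquad(k<j\le k+\ell).
\end{equation}
If $\delta\ge c_0$, this is the triangle inequality, because $\sqrt{v_j}$ is a weighted Euclidean norm of $(g_i)_{i\le j}$. Otherwise $\sqrt{v_k}\ge c_0$, and lingering gives $\sqrt{v_j}\ge c_0/2$. The claim then follows from
\[
|v_j-v_j'|\le C\sum_{k<i\le j}(\|g_i\|+\|g_i'\|)\|d_i\| .
\]
From $d_{j+1}=d_j-\eta_j(g_j-g_j')-(\eta_j-\eta_j')g_j'$ we now get
\begin{equation}\label{eq:coupling}
\|d_{j+1}-A_kd_j\|\le Cc_1\delta\Bigl(\|d_j\|+\delta\sum_{k<i\le j}\|d_i\|\Bigr).
\end{equation}

Divide $[1+\delta/2,1+\delta]$ into $n$ equal parts. The interior $(a,a+\delta/(2n))$ of one of them contains no modulus of an eigenvalue of $A_k$. Split $d_j=d_j^{>}+d_j^{\le}$ according to whether the moduli exceed $a$. We show by induction that
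\[
\|d_j^{\le}\|\le\|d_j^{>}\|,\qquad\|d_{j+1}^{>}\|\ge(1+\delta/2)\|d_j^{>}\| .
\]
Initially $d_{k+1}^{\le}=0$. Under the induction hypothesis, the bracket in \eqref{eq:coupling} is at most $C\|d_j^>\|$, by summing a geometric series. For small $c_1$, the right-hand side of \eqref{eq:coupling} is then at most $\frac{\delta}{4n}\|d_j^>\|$. Hence
\[
\|d_{j+1}^{>}\|\ge\Bigl(a+\frac\delta{4n}\Bigr)\|d_j^{>}\|\ge\|d_{j+1}^{\le}\|,
\]
which closes the induction.

Since $\|d_{k+\ell}\|\le2c_1\delta\le1$, it follows that $\|\xi_k-\xi_k'\|\le\sigma_k^{-1}(1+\delta/2)^{1-\ell}$. For large $C_*$ and $k$, this is at most $k^{-2}$. By Fubini's theorem, lingering at $k$ has probability at most $Ck^{-2}$. The Borel--Cantelli lemma proves (a).

\medskip\noindent\textbf{(b) A small sum forces lingering.}
Let $k$ be large, $\delta\ge k^{-1/2}$, $\|g_k\|\le c_*\delta$ and $\sum_{j=k}^{k+\ell}b_j<c_*\delta$. Note that $\sum_{j\ge k}\sigma_j=o(\delta)$ and $\sigma_k=o(\delta^2)$. On $[k,k+\ell]$ we have $|v_j-v_k|\le c_*\delta$. In either case of \eqref{eq:dichotomy}, this gives $|\eta_j-\eta_k|\le C\sqrt{c_*}\,\delta$.

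Suppose that $t\in[k,k+\ell]$ is the first index with $\|g_t\|>c_2\delta$. Then $\|g_t\|\le Cc_2\delta$, and \eqref{eq:drift} gives $\|\theta_j-\theta_k\|\le Cc_2\delta$ for $k\le j\le t$. Thus, for $k\le j<t$,
\[
\|g_{j+1}\|\le(1+2\delta)\|g_j\|+C\sigma_j\le\|g_j\|+3c_2\delta^2 .
\]
As $\|g_k\|\le c_2\delta/2$, at least $1/(6\delta)$ indices in $[k,t]$ satisfy $\|g_j\|>c_2\delta/2$. So $\sum_{j=k}^tq_j\ge c_2^2\delta/24$, which is a contradiction when $c_*\le c_2^2/24$.

Therefore $\|g_j\|\le c_2\delta$ on the whole interval, and \eqref{eq:drift} gives $\|\theta_j-\theta_k\|\le Cc_2\delta$ there. For small $c_2$ and $c_*$, the trajectory lingers at $k$. By (a), this happens only finitely often.
\end{proof}

\begin{lemma}[A criterion for property (F)]\label{lem:criterion}
Let $K_j\to0$, and consider a trajectory in $B_R$ that satisfies (F1). Suppose that there are a convergent sequence $V_k\to S_\infty$ and numbers $\chi_k\ge0$ such that:
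\begin{enumerate}[label=(\alph*)]
\item $\liminf s_k\ge S_\infty>2\epsilon/\alpha$;
\item $V_{k+1}-V_k\le q_k\bigl(o(1)-c\chi_k\bigr)+C\sigma_k$;
\item if $\theta_k\to z$ and $\chi_k\to0$ along a subsequence, then $z$ is first-order flat and $S(z)=S_\infty$.
\end{enumerate}
Then the trajectory has property (F).
\end{lemma}

\begin{proof}
By (a), $\liminf v_k>0$. If $\sum_kq_k$ were finite, then $K_j\to0$ would give $v_k\to0$. Hence $\sum_kq_k=\infty$.

Let $z$ be an accumulation point to which (c) does not apply. Then there is $\mu>0$ such that $\chi_k\ge\mu$ for all large $k$ with $\|\theta_k-z\|\le\mu$. Let $j\to\infty$ along a subsequence with $\theta_j\to z$, and let $k$ be the first index with $\sum_{j\le i<k}q_i\ge\mu'$. If $\mu'>0$ is small, then (F1) and \eqref{eq:drift} keep $\theta_j,\dots,\theta_k$ within distance $\mu$ of $z$. By (b), $V_k-V_j\le-c\mu\mu'+o(1)$. This contradicts the convergence of $V$, and (F2) follows. In particular, $S_k\to S_\infty$.

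Now fix $\mu>0$. Suppose that $j$ is large and $s_i>S_\infty+\mu$ for $j<i\le k$. Summing \eqref{eq:E} gives
\[
\sum_{j<i\le k}q_i\le\frac C\mu\Bigl(E_{j+1}+\sum_{i>j}\sigma_i\Bigr),
\]
and the right-hand side tends to zero as $j\to\infty$. Since $\sum_kq_k=\infty$, every such run of indices ends. By \eqref{eq:vgrowth}, $v$ increases by $o(1)$ during a late run. Hence $\limsup s_k\le S_\infty+\mu$. Together with (a), this proves (F3).
\end{proof}

\subsection{Case I: Long Memory without an Eigengap}

When the top eigenvalue is multiple, $S$ is not differentiable. This is often the situation at the flattest minimizers, as Section~\ref{sec:examples} illustrates. We replace $S$ by an envelope built from $D$.

Let $\bar Z$ be a constant with $\bar Z\ge s_k+1$ for all $k$. Choose $\Lambda\ge2C_0$ so large that $\Lambda E\ge\bar Z$ at all points of $\mathcal T$ with $\|x\|\ge\tau_1$. Define
\[
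Z(\theta):=\min\Bigl\{\bar Z,\ \min_{z\in\M_R}\bigl[S(z)+\Lambda D(\theta,z)\bigr]\Bigr\}\qquad(\theta\in\mathcal T),
\]
and $Z:=\bar Z$ on $B_{R+1}\setminus\mathcal T$. This function is Lipschitz on $B_{R+1}$. Put
\[
Z_k:=Z(\theta_k),\qquad w_k:=(Z_k-s_k)_+ ,
\]
with $Z_k:=s_k$ for $k<0$. For $k\ge0$ with $Z_k<\bar Z$, let $z_k$ attain the inner minimum and set $D_k:=D(\theta_k,z_k)$. Otherwise set $D_k:=0$.

\begin{lemma}[Lyapunov inequality]\label{lem:Z}
On $\Omega_R$, for all $k\ge0$,
\begin{equation}\label{eq:Z}
Z_{k+1}-Z_k\le C(q_kw_k+\sigma_k)-c\,q_kD_k,\qquad w_k\le C\omega_k .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is trivial if $Z_k=\bar Z$. Otherwise $\|x_k\|<\tau_1$, and Lemma~\ref{lem:onestep} with $z=z_k$ gives
\[
Z(\theta_k-\eta_kg_k)\le Z_k+\Lambda\kappa\bigl[Z_k-s_k-\tfrac\Lambda2D_k\bigr].
\]
The perturbation adds at most $C\sigma_k$. If $\omega_k$ is small, the second inequality follows from \eqref{eq:stable} and $Z_k\le S_k+Cq_k$. If not, it follows from $w_k\le\bar Z$.
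\end{proof}

\begin{theorem}[\textbf{Convergence and selection for arbitrary multiplicity}]\label{thm:general}
Let Assumptions~\ref{ass:mb} and~\ref{ass:eps} hold. Let $K$ be a memory kernel with $K_j\to0$ and $K_j\ge c(j+1)^{-\gamma}$ for some $0<\gamma<1/3$. Then, for every $\theta_0$, almost every bounded trajectory of Algorithm~\ref{alg} has property (F).
\end{theorem}

\begin{proof}
Fix a trajectory in $\Omega_R$ for which Lemma~\ref{lem:instability} holds. Constants may depend on this trajectory. Put $\beta=(1-3\gamma)/2>0$. We have $\K_N\ge cN^{1-\gamma}$ and $r_i\le C(i+1)^{\gamma-1}$. Let $m$ be large.

\medskip\noindent\textbf{(a) The excess $w$ is small on average.}
Let $b_k^*=\sup_{l\ge1}l^{-1}\sum_{k\le j<k+l}b_j$. For large $k$, Lemma~\ref{lem:instability} leaves three possibilities:
\[
\delta_k<k^{-1/2},\qquad c_*\delta_k<\|g_k\|\le\sqrt{b_k^*},\qquad\text{or}\qquad(\ell_k+1)b_k^*\ge c_*\delta_k>0 .
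\]
In all of them,
\[
w_k\le C\omega_k\le C\bigl(\sqrt{b_k^*\log k}+k^{-1/2}\bigr).
\]
Let $I\subset[0,4m]$ consist of $N$ consecutive integers. By Proposition~\ref{prop:bounded}, the averages in $b_k^*$ with $l\ge N$ are at most $CN^{\gamma-1}$. For $k\in I$, those with $l<N$ involve only $2N$ terms, whose sum is at most $CN^\gamma$. The Hardy--Littlewood maximal inequality therefore gives $\#\{k\in I:b_k^*>t\}\le CN^\gamma/t$ for all $t>0$. Hence
\[
\sum_{k\in I}\sqrt{b_k^*}\le\int_0^\infty\min\{N,CN^\gamma u^{-2}\}\,du\le CN^{(1+\gamma)/2},
\]
and so
\begin{equation}\label{eq:wsum}
\sum_{k\in I}w_k\le C\sqrt{\log m}\;N^{(1+\gamma)/2}.
\end{equation}
Summing over dyadic blocks, we obtain for all $j\ge0$ and $N\ge1$
\begin{equation}\label{eq:wtail}
\sum_{N\le i\le4m-j}r_iw_{j+i}\le C\sqrt{\log m}\;N^{-\beta}.
\end{equation}

\medskip\noindent\textbf{(b) A memory functional.}
Define $\mathcal E_k=\sum_{i\ge0}r_iw_{k-i}^2$. Then $\mathcal E_k\ge w_k^2$ and $\mathcal E_k-\mathcal E_{k-1}=\Lop(w^2)_k$. By the convexity of $y\mapsto y_+^2/2$,
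\[
\tfrac12\Lop(w^2)_k\le w_k\,\Lop(Z-s)_k .
\]
With \eqref{eq:super}, this yields
\begin{equation}\label{eq:energy}
c\,q_kw_k+\tfrac12(\mathcal E_k-\mathcal E_{k-1})\le w_k\,\Lop Z_k .
\end{equation}
Let $k\ge k_0\ge0$. Split each difference $Z_k-Z_{k-i}$ at the index $\max\{k-i,k_0\}$, and then use \eqref{eq:Z}:
\begin{equation}\label{eq:LZ}
\Lop Z_k\le\bar Zr_{k-k_0}+\sum_{j=k_0}^{k-1}r_{k-1-j}(Z_{j+1}-Z_j)
\le\bar Zr_{k-k_0}+C\sum_{j=k_0}^{k-1}r_{k-1-j}(q_jw_j+\sigma_j).
\end{equation}

\medskip\noindent\textbf{(c) A good starting time.}
Since $w$ is bounded, the average of
\[
\mathcal E_{k_0-1}+\sum_{k=k_0}^{4m}r_{k-k_0}w_k
\]
over $k_0\in[m,2m)$ is at most $\frac Cm\bigl(\sum_{i\le4m}r_i\bigr)\bigl(\sum_{k\le4m}w_k\bigr)$. By \eqref{eq:wsum}, this is at most $C\rho_m$, where $\rho_m:=\sqrt{\log m}\,m^{-\beta}$. Fix $k_0$ at which the average is not exceeded. Note that also $\sum_{k\ge m}\sigma_k\le C\rho_m$.

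\medskip\noindent\textbf{(d) Propagation of smallness.}
For $k_0\le t\le4m$, let
\[
\mathsf A_t=\sum_{k=k_0}^t(q_kw_k+\sigma_k),\qquad\mathsf B_t=\max_{k_0\le k\le t}w_k,\qquad\mathsf A_{k_0-1}=0 .
\]
Insert \eqref{eq:LZ} into \eqref{eq:energy} and sum over $k_0\le k\le t$. In the double sum, $q_jw_j+\sigma_j$ is multiplied by $\sum_{0\le i<t-j}r_iw_{j+1+i}$. We split this factor at $i=N$ and apply \eqref{eq:wtail}. The result is
\[
\mathsf A_t+w_t^2\le C\rho_m+C\mathsf A_{t-1}\bigl(N\mathsf B_t+\sqrt{\log m}\,N^{-\beta}\bigr).
\]
The right-hand side is nondecreasing in $t$, so we may replace $w_t$ by $\mathsf B_t$ after doubling $C$. Take $N=\lceil(\log m)^{1/\beta}\rceil$. For large $m$, the last term is absorbed by $\mathsf A_t$. Young's inequality then gives a constant $C'$ with
\[
\mathsf A_t+\mathsf B_t^2\le C'\rho_m+C'N^2\mathsf A_{t-1}^2 .
\]
Since $N^2\rho_m\to0$, induction on $t$ shows that $\mathsf A_t+\mathsf B_t^2\le2C'\rho_m$. Hence, for all large $m$,
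\[
\sum_{k=2m}^{4m}q_kw_k+\max_{2m\le k\le4m}w_k^2\le2C'\rho_m .
\]
Taking $m=2^i$, we conclude that $w_k\to0$ and $\sum_kq_kw_k<\infty$.

\medskip\noindent\textbf{(e) Conclusion.}
By \eqref{eq:Z}, $Z_k$ converges to a limit $S_\infty$, and $\sum_kq_kD_k<\infty$. Since $w_k\to0$, we have $Z_k<\bar Z$ for large $k$. For such $k$, $\theta_k\in\mathcal T$ and $q_k\le CD_k$. Thus $\sum_kq_k^2<\infty$, and (F1) holds.

We apply Lemma~\ref{lem:criterion} with $V_k=Z_k$ and $\chi_k=D_k$. Condition (a) follows from $w_k\to0$ and $S_\infty\ge\min_{\M_R}S$. Condition (b) is \eqref{eq:Z}. For (c), let $\theta_k\to z$ and $D_k\to0$ along a subsequence. Then $z_k\to z$. Passing to the limit in
\[
Z_k=S(z_k)+\Lambda D_k\le S(z')+\Lambda D(\theta_k,z')
\]
gives $S_\infty=S(z)\le S(z')+\Lambda\|z-z'\|^2$ for all $z'\in\M_R$.
\end{proof}

The proof never follows the initial transient. Bounded memory forces most times to be calm, and the functional $\mathcal E$ shows that calm, once reached at a suitable time, cannot be lost. This is why no restriction on the initial point or upper bound on $\alpha$ appears.

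\subsection{Case II: Long Memory with Regular Sharpness}

For smooth sharpness, a different argument reaches kernels that are almost summable.

\begin{assumption}[Regular sharpness]\label{ass:regular}
The largest eigenvalue of $\nabla^2f$ is simple on $\M$. Near each critical point $\bar z$ of $S$ on $\M$, we have $|S(z)-S(\bar z)|\le C\|\nabla_\M S(z)\|^2$.
\end{assumption}

The second condition is a local Polyak--\L ojasiewicz inequality for $S$. It holds whenever $S$ is a Morse or Morse--Bott function on $\M$.

\begin{lemma}[Almost monotone sharpness]\label{lem:monotone}
Under Assumption~\ref{ass:regular}, there are $\bar c>0$ and a smooth function $Y=S(\pi)+O(\|x\|^2)$ on $\mathcal T$ with the following properties. Write $Y_i=Y(\theta_i)$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta_i\in\mathcal T$, $E_i\le\bar c$, $\sigma_i\le\bar c$ and $s_i\ge S_i-\bar c$, then
\begin{equation}\label{eq:Y}
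Y_{i+1}-Y_i\le q_i\bigl(Cq_i-c\|\nabla_\M S(\pi_i)\|^2\bigr)+C\sigma_i .
\end{equation}
\item Let $\rho\le\bar c$ and $\sum_{i\ge j}\sigma_i\le\rho$. Suppose that $\theta_i\in\mathcal T$ and $E_i\le\rho$ for $j\le i\le k$, and that $s_i\ge S_i-\bar c$ for $j\le i<k$. Then $S_k\le S_j+C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ be a unit top eigenvector of $H$, and let $y=x-\langle x,u\rangle u$. Take $\bar c$ smaller than half the eigengap on $\M_R$. Then $\|Ay\|\le(1-c)\|y\|$, and \eqref{eq:expansion} gives
\[
\|y^+\|^2\le(1-c)\|y\|^2+C\|x\|^4 .
\]
By first-order perturbation theory, $G:=\nabla_\M S(\pi)=PT[u,u]$. So \eqref{eq:expansion} also gives $\pi^+-\pi=-\frac\eta2\|x\|^2G+O(\|x\|\|y\|+\|x\|^3)$. By Taylor's formula and Young's inequality,
\[
S(\pi^+)-S(\pi)\le-\tfrac\eta4\|x\|^2\|G\|^2+C\|y\|^2+C\|x\|^4 .
\]
Thus $Y=S(\pi)+C'\|y\|^2$ satisfies \eqref{eq:Y} when $C'$ is large.

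(b) By compactness, there is a finite set $\mathcal V\subset\R$ such that $\dist(S(z),\mathcal V)\le C\|\nabla_\M S(z)\|^2$ on $\M_R$. Consider a step at which the bracket in \eqref{eq:Y} is positive. There $\|\nabla_\M S(\pi_i)\|^2\le C\rho$. So $Y_i$ lies within $C\rho$ of $\mathcal V$, and $Y$ increases by at most $C\rho$. At every other step, $Y$ increases by at most $C\sigma_i$. If $Y_k>Y_j$, the interval $[Y_j,Y_k]$ is therefore covered by a $C\rho$-neighborhood of $\mathcal V$ and by intervals of total length $C\rho$. Since $|Y_i-S_i|\le C\rho$, the claim follows.
\end{proof}

\begin{theorem}[\textbf{Convergence and selection for nearly all long memories}]\label{thm:simple}
Let Assumptions~\ref{ass:mb} to~\ref{ass:regular} hold. Let $K$ be a memory kernel with
\[
K_j\to0,\qquad\K_N/\log N\to\infty .
\]
Then, for every $\theta_0$, almost every bounded trajectory of Algorithm~\ref{alg} has property (F).
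\end{theorem}

\begin{proof}
Fix a trajectory in $\Omega_R$ for which Lemma~\ref{lem:instability} holds. We choose a large integer $h$, then a small $\rho>0$, and then a large $m$. The constants $c,C,c_1,C_1$ depend on none of these. The constants $c_\rho,C_\rho$ may depend on $\rho$ and on the trajectory.

\medskip\noindent\textbf{(a) Bad times are rare.}
Call $j\ge0$ \emph{bad} if $\omega_j>\rho$, and \emph{good} otherwise. At a large bad time, either $q_j\ge c_\rho$ or Lemma~\ref{lem:instability} applies with $\delta_j\ge\rho/2$. So every large bad $j\le k$ satisfies $\sum_{i=j}^{j+\ell}b_i\ge c_\rho$, where $\ell=\lceil C_\rho\log k\rceil$. Since $K_{k-j}\le K_{k-i}$ for $j\le i\le k$, Proposition~\ref{prop:bounded} gives, for $k\ge2$,
\begin{equation}\label{eq:bad}
\sum_{j\le k,\ j\text{ bad}}K_{k-j}\le C_\rho+K_0\ell+\frac{\ell+1}{c_\rho}(K*b)_k\le C_\rho\log k .
\end{equation}
By \eqref{eq:window}, the interval $[m,2m)$ contains only $o(m)$ bad times.

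\medskip\noindent\textbf{(b) A good starting time.}
The increments of $\K_N$ are bounded. Hence we can choose $N=N(m)$ with $\K_N/\log m\to\infty$ and $\K_N/\K_m\to0$. Let
\[
\Phi_j=\sum_{i=0}^j(K_i-K_{i+N})q_{j-i}
\]
be the part of $v_j$ that is forgotten during the next $N$ steps. Then
\[
\sum_{j<2m}\Phi_j\le\K_N\sum_{j<2m}q_j\le Cm\,\K_N/\K_m=o(m).
\]
So there is a good $k_0\in[m,2m)$ with $\Phi_{k_0}\le\rho^2$. By \eqref{eq:stable}, $E_{k_0}\le C\rho^2\le\rho/4$. We may also assume that $\sum_{i\ge m}\sigma_i\le\rho^3$.

We prove by induction that, for all $k\ge k_0$,
\begin{gather}
\theta_k\in\mathcal T,\qquad E_k\le\rho,\label{eq:I}\\
s_k\ge S_k-C_1\rho+c_1\sum_{0\le i<\min\{h,k-k_0\}}K_iq_{k-i}.\label{eq:II}
\end{gather}

\medskip\noindent\textbf{(c) The threshold stays high.}
Assume \eqref{eq:I} up to time $k$ and \eqref{eq:II} before time $k$. Since $C_1\rho\le\bar c$ for small $\rho$, Lemma~\ref{lem:monotone}(b) applies. With \eqref{eq:stable}, it gives
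\begin{equation}\label{eq:goodtimes}
s_j\ge S_k-C\rho\qquad\text{for every good }j\in[k_0,k],
\end{equation}
where $C$ does not depend on $C_1$.

Suppose first that $k\le k_0+N$. The gradients up to time $k_0$ contribute at least $v_{k_0}-\rho^2$ to $v_k$. Hence
\[
s_k\ge s_{k_0}-C\rho+c\sum_{i<k-k_0}K_iq_{k-i},
\]
and \eqref{eq:II} follows from \eqref{eq:goodtimes}.

Suppose now that $k>k_0+N$. Let $X_t$ be an auxiliary random walk that starts at $k$ and moves to the left with step distribution $F$. We write $\mathbf P$ and $\mathbf E$ for its law and expectation. Iterating \eqref{eq:super} and using Proposition~\ref{prop:renewal}(a), we get for every $t\ge h$
\begin{equation}\label{eq:walk}
s_k\ge\mathbf E\,s_{X_t}+c\sum_{t'<h}\mathbf E\,q_{X_{t'}}\ge\mathbf E\,s_{X_t}+\frac c{K_0}\sum_{i<h}K_iq_{k-i}.
\end{equation}
By \eqref{eq:bad}, the expected number of visits of the walk to bad times is at most $C_\rho\log k$. After enlarging $C_\rho$, some $t\in[h,h+C_\rho\log k]$ therefore satisfies $\mathbf P(X_t\text{ is bad})\le\rho$. Markov's inequality, applied to the steps truncated at $k-k_0$, gives
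\[
\mathbf P(X_t<k_0)\le\frac t{k-k_0}\sum_{i<k-k_0}r_i\le\frac{2K_0t}{\K_{k-k_0}} .
\]
For large $m$, this is at most $\rho$, uniformly in $k$. Indeed, $\K_{k-k_0}\ge\K_N$ when $k\le4m$, and $\K_{k-k_0}\ge\K_k/2$ when $k>4m$. So $X_t$ is a good time in $[k_0,k]$ with probability at least $1-2\rho$. Since $s\ge0$, \eqref{eq:goodtimes} gives $\mathbf E\,s_{X_t}\ge S_k-C\rho$. Then \eqref{eq:walk} proves \eqref{eq:II}.

\medskip\noindent\textbf{(d) No spike can form.}
Assume \eqref{eq:I} and \eqref{eq:II} up to time $k$. Then $\theta_{k+1}\in\mathcal T$, and \eqref{eq:E} gives $E_{j+1}-E_j\le C\rho^2$ for $k_0\le j\le k$. Suppose that $E_{k+1}>\rho$. Since $E_{k_0}\le\rho/4$ and $h\rho$ is small, we must have $k-k_0\ge h$ and $E_j\ge\rho/2$ for $k-h<j\le k$. By \eqref{eq:II}, the bracket in \eqref{eq:E} at time $k$ is at most $(C-c\K_h)\rho$. We fix $h$ so that this is at most $-\rho$. Then
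\[
E_{k+1}-E_k\le-c\rho^2+C\rho^3<0,
\]
which contradicts $E_k\le\rho$. The induction is complete.

\medskip\noindent\textbf{(e) Conclusion.}
Since $\rho$ is arbitrarily small, (F1) holds and $\liminf(s_k-S_k)\ge0$. Lemma~\ref{lem:monotone}(b) shows that $\limsup S_k\le\liminf S_k$. Thus $S_k$ and $Y_k$ converge to a common limit $S_\infty>2\epsilon/\alpha$. By \eqref{eq:Y}, Lemma~\ref{lem:criterion} applies with $V_k=Y_k$ and $\chi_k=\|\nabla_\M S(\pi_k)\|^2$.
\end{proof}

Property (F3) fixes the limit of the memory, and this in turn fixes the rate.

\begin{corollary}[Exact rate]\label{cor:rate}
Let $K_j=(j+1)^{-\gamma}$ with $0<\gamma<1$. Every trajectory with property (F) satisfies
\[
\frac1k\sum_{j<k}\|\nabla f(\theta_j)\|^2\sim\frac{(\alpha S_\infty/2-\epsilon)^2}{\Gamma(1-\gamma)\,\Gamma(1+\gamma)}\;k^{-(1-\gamma)},
\]
provided that $S_\infty>2\epsilon/\alpha$, as is the case in Theorems~\ref{thm:general} and~\ref{thm:simple}.
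\end{corollary}

\begin{proof}
By (F3), $v_k\to v_\infty:=(\alpha S_\infty/2-\epsilon)^2$. As $t\uparrow1$, we have $\sum_kv_kt^k\sim v_\infty/(1-t)$ and $\sum_kK_kt^k\sim\Gamma(1-\gamma)(1-t)^{\gamma-1}$. Dividing,
\[
\sum_kq_kt^k\sim\frac{v_\infty}{\Gamma(1-\gamma)}(1-t)^{-\gamma}.
\]
For a nonnegative sequence, Karamata's theorem \cite[XIII.5]{feller} turns $\sum_kq_kt^k\sim a(1-t)^{-\gamma}$ into $\sum_{j<k}q_j\sim ak^\gamma/\Gamma(1+\gamma)$.
\end{proof}

Thus selection costs a factor $k^\gamma$ relative to the $O(1/k)$ bound of AdaGrad, and $\gamma>0$ may be arbitrarily small.

\subsection{Case III: Permanent and Short Memory}

\begin{theorem}[\textbf{Fading and nonsummability are necessary}]\label{thm:classical}
Let Assumptions~\ref{ass:mb} and~\ref{ass:eps} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $K_\infty:=\inf_jK_j>0$. Then every bounded trajectory converges to a critical point. Moreover, fix any $z\in\M$ and the ratio $\epsilon/\alpha$. If $\alpha$ is small, $\sigma\le\alpha^2$ and $\|\theta_0-z\|\le\alpha$, then $\theta_k$ converges to a point within $C\alpha^2$ of $\pi(\theta_0)$, where $C$ does not depend on $\alpha$.
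\item Suppose that $\sum_jK_j<\infty$, and that all positive Hessian eigenvalues at critical points exceed $2\epsilon/\alpha$. Then almost every bounded trajectory satisfies $\limsup_k\|g_k\|>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $K_\infty\sum_{j\le k}q_j\le v_k\le C$. So $g_k\to0$, and $\pi_k$ converges by \eqref{eq:drift}.

For the second claim, take a small ball about $z$ on which $f-f(z)\asymp\|x\|^2$, and let $L>0$ bound the Hessian there. All steps have length at most $C\alpha$. Consider the iterates as long as they stay in the ball of half the radius. If $v_k\le\alpha^2L^2$, then $q_k\le C\alpha^2$, and so $f(\theta_{k+1})-f(z)\le C\alpha^2$. Otherwise \eqref{eq:descent} holds. Hence $f(\theta_k)-f(z)\le C\alpha^2$ throughout. The right-hand side of \eqref{eq:excursion} is then at most $C\alpha^2$, which gives $v_k\le C\alpha^2$ and $\sum_{j\le k}q_j\le C\alpha^2$. By \eqref{eq:drift}, the projections $\pi_k$ travel a total distance of at most $C\alpha^2$. For small $\alpha$, the iterates therefore never leave the smaller ball, and the claim follows.

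(b) Suppose that $g_k\to0$. Then $v_k\to0$ and $\eta_k\to\alpha/\epsilon$. All eigenvalues of $I-(\alpha/\epsilon)H$ on the normal space have modulus greater than $1$. By \eqref{eq:expansion}, for large $k$,
\[
\delta_k\ge c,\qquad\|x_{k+1}\|\ge(1+c)\|x_k\|-C\sigma_k .
\]
Summing the second inequality gives $\sum_k\|x_k\|<\infty$, and hence $\sum_kb_k<\infty$. This contradicts Lemma~\ref{lem:instability}.
\end{proof}

Both parts agree with the known behavior of AdaGrad and RMSProp \cite{ward,loh}. Their role here is to show that property (F) belongs to the kernels in between.

\section{Examples}\label{sec:examples}

\subsection{Boundedness}

An unperturbed step has length at most $\alpha/\sqrt{K_0}$. Suppose that a Lipschitz, coercive function $\Psi$ does not increase under such gradient steps outside some ball. Since $\sum_k\sigma_k<\infty$, the sequence $\Psi(\theta_k)$ is then bounded, and so is the trajectory.

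\begin{proposition}\label{prop:growth}
Suppose that $f$ is coercive and that $\|\nabla^2f(\theta)\|/\|\nabla f(\theta)\|\to0$ as $\|\theta\|\to\infty$. Then every trajectory of Algorithm~\ref{alg} is bounded.
\end{proposition}

\begin{proof}
By Gronwall's inequality, $\|\nabla^2f\|=o(\|\nabla f(\theta)\|)$ uniformly on any ball of fixed radius about $\theta$, as $\|\theta\|\to\infty$. So gradient steps of bounded length decrease $f$ far from the origin. A step of unit length decreases it by at least $\|\nabla f(\theta)\|/2$, which shows that $\|\nabla f\|\le C(1+f-\min f)$. Hence we may take $\Psi=\log(1+f-\min f)$.
\end{proof}

For these objectives, Theorems~\ref{thm:general} and~\ref{thm:simple} hold with probability one, with no condition on the trajectory.

\subsection{Two Nonconvex Models}

\paragraph{An Ellipsoid of Minimizers:}
Let $f(\theta)=\frac14(\langle Q\theta,\theta\rangle-1)^2$, where $Q\succ0$ has distinct eigenvalues. This is a multidimensional version of the double well simulated in \cite{heredia}. Its critical set consists of the origin, which is a nondegenerate maximum, and of an ellipsoid $\M$. On $\M$ the Hessian has rank one, and $S=2\|Q\theta\|^2$ is a Morse function. Proposition~\ref{prop:growth} and Theorem~\ref{thm:simple} apply to the power-law kernels with $0<\gamma<1$ whenever $\alpha\lambda_{\min}(Q)>\epsilon$. The set of accumulation points is connected, so the iterates converge almost surely to an endpoint of a principal axis.

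\paragraph{A Diagonal Linear Network:}
Let
\[
f(u,u')=\tfrac12\sum_{i=1}^d(u_iu_i'-1)^2 .
\]
Each summand is a Morse--Bott function of its own two variables, so $f$ is Morse--Bott. On $\M=\{u_iu_i'=1\text{ for all }i\}$,
\[
S=\max_i\,(u_i^2+u_i^{-2}).
\]
The first-order flat points are exactly $u=u'\in\{\pm1\}^d$. They are the global minimizers of $S$, and the top eigenvalue $2$ has multiplicity $d$ there.

To prove boundedness, consider one block in the coordinates $a=(u_i+u_i')/\sqrt2$ and $a'=(u_i-u_i')/\sqrt2$. An unperturbed step is
\[
(a,a')\mapsto\bigl((1-t)a,\,(1+t)a'\bigr),\qquad t=\eta\bigl(\tfrac12(a^2-a'^2)-1\bigr),
\]
and $|t|\,\|(a,a')\|\le\alpha/\sqrt{K_0}$. Far from the origin we have $|t|\le0.1$, so $|aa'|$ does not increase. The coordinate that grows is initially at most $1.1$ times the other in modulus, so its new modulus is below $2\sqrt{|aa'|}$. Hence the Lipschitz, coercive function
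\[
\Psi=\max\bigl\{\sqrt{|aa'|},\,|a|/2,\,|a'|/2\bigr\}
\]
does not increase there, and each block is bounded.

Now let $K_j=(j+1)^{-\gamma}$ with $0<\gamma<1/3$, or with $0<\gamma<1$ if $d=1$. For every initial point and every $\alpha>\epsilon$, the iterates converge almost surely to a flattest minimizer, and $\eta_k\to1$. In contrast, the continuous model \eqref{eq:ide} conserves each $u_i^2-u_i'^2$ for every kernel, so its limit can be arbitrarily sharp.

\section{Conclusion}

In this paper, we have shown that the family of memory kernels joining AdaGrad to RMSProp contains a regime that neither endpoint reveals. A memory that fades, but slowly enough, drives the gradient to zero, holds the step size at the edge of stability, and continues to move the iterates until the sharpness is stationary. This holds from every initial point and without tuning the learning rate. The continuous equation \eqref{eq:ide} does not capture it.

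Two inequalities carry the analysis. Lemma~\ref{lem:onestep} gives a Lyapunov inequality for gradient steps near a manifold of minimizers, valid for any multiplicity of the top eigenvalue. Inequality~\eqref{eq:super} gives a minimum principle for the stability threshold. Together they turn stability at most times into stability at all late times.

Several questions remain open. We prove first-order flatness, and we do not exclude saddles or maxima of the sharpness. We do not know whether the perturbation can be removed for almost every initial point. The nonsummable kernels for which $\K_N/\log N$ does not tend to infinity, such as $\gamma=1$, are not covered, and neither is the range $1/3\le\gamma<1$ without Assumption~\ref{ass:regular}. Finally, as in \cite{heredia}, we use exact gradients and a scalar memory; the extension to coordinatewise scaling and to momentum requires further ideas.

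\end{document}
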